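\documentclass[runningheads]{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\prbsum}{\textsc{SumBand}}
\newcommand{\prbunion}{\textsc{MinUnion}}
\newcommand{\algsum}{\textsc{FindSum}}
\newcommand{\alginf}{\textsc{FindInf}}
\newcommand{\algscale}{\textsc{FindScaled}}

\begin{document}
\title{A nearly tight trade-off between time and accuracy for confidence bands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time and accuracy for confidence bands}
\institute{}
\maketitle

\begin{abstract}
A confidence band for $n$ time series of length $m$ is an envelope of the
smallest area that contains $k$ of them. Tatti approximated the area within
$\sqrt{n} + 1$ and derived a lower bound from an average-case conjecture. We
determine, almost exactly, how much time a given guarantee costs as a function
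of $m$. A simple algorithm yields a $\rho$-approximation in
$2^{\bigO(m \log \rho / \rho)} \mathrm{poly}(nm)$ time. Our main result is that,
under the randomized exponential time hypothesis,
$2^{m / \rho^{1 + \epsilon}} \mathrm{poly}(nm)$ time is not enough, for any
$\rho$ between a large constant and $m^{1 - \epsilon}$. In particular, no
polynomial-time algorithm has a guarantee of $m^{1 - \epsilon}$, even for 95\%
bands of binary data, while taking the time series closest to the seed yields
$2m$. We also rule out a guarantee of $k^{1 - \epsilon}$ in
$f(k) \mathrm{poly}(nm)$ time. The bounds hold for the minimum $k$-union problem
as well. Our reduction starts from exact satisfiability and does not use the PCP
theorem.
\end{abstract}

\section{Introduction}

A confidence band describes what a typical time series in a collection looks
like. Korpela et al.~\cite{korpela} defined it as the envelope of the smallest
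area that contains $k$ out of $n$ given time series, and proved that finding it
is \textbf{NP}-hard.

Tatti~\cite{tatti} studied approximation algorithms for this problem and found a
contrast. The maximum width of the envelope can be 2-approximated by taking the
time series closest to a seed, whereas his guarantee for the area is only
$\sqrt{n} + 1$. His lower bound for the area, roughly $n^{1/4}$, rests on a
conjecture about random hypergraphs~\cite{cdm}. None of these bounds involves the
length $m$ of the time series. Yet the area and the width differ by a factor of
at most $m$, and $m$ is often small: two of the four datasets in~\cite{tatti}
have $m = 12$ and $m = 24$. We ask how far the guarantee for the area can be
improved by exploiting the length.

We begin with an upper bound. Running the algorithm for the width on rescaled
copies of the data yields a $\rho$-approximation for the area, and
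$2^{\bigO(m \log \rho / \rho)}$ copies suffice.

Our main result is that little more can be done. Under the randomized
exponential time hypothesis, a $\rho$-approximation cannot be found in
$2^{m / \rho^{1 + \epsilon}} \mathrm{poly}(nm)$ time, for any $\rho$ from a large
constant up to $m^{1 - \epsilon}$. Thus the best polynomial-time guarantee is
$m^{1 - o(1)}$, and the algorithm designed for the width already achieves it. If
we measure the envelope with the $\ell_q$ norm of its widths, the best guarantee
is $m^{1/q - o(1)}$, which interpolates between the two objectives
of~\cite{tatti}. To our knowledge, earlier bounds from worst-case assumptions
excluded only ratios of the form $m^{o(1)}$.

The same construction settles the dependence on $k$. A guarantee of $k$ is
trivial, and we show that $k^{1 - \epsilon}$ is out of reach even if the running
time may depend arbitrarily on $k$.

Section~\ref{sec:prel} gives the definitions and Section~\ref{sec:alg} the upper
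bound. Section~\ref{sec:sets} contains the main construction, from which we derive
the lower bounds in Section~\ref{sec:lower}. We discuss earlier work in
Section~\ref{sec:related} and open questions in Section~\ref{sec:concl}.

\section{Preliminaries and problem definitions}\label{sec:prel}

Let $T$ be a collection of $n$ time series $t : [m] \to \mathbb{R}$. As
in~\cite{tatti}, a time series may occur several times. The \emph{width} of
$U \subseteq T$ at $i$ is $w(U, i) = \max_{t \in U} t(i) - \min_{t \in U} t(i)$.
For a fixed integer $q \geq 1$ we write
\[
  s_q(U) = \Big(\sum_i w(U, i)^q\Big)^{1/q},
\]
so that $s_1(U)$ is the area of the envelope.

\begin{problem}[\prbsum]
Given $T$, an integer $k \leq n$, and a seed $x \in T$, minimize $s_1(U)$ over
all $U \subseteq T$ with $x \in U$ and $|U| = k$.
\end{problem}

\begin{problem}[$k$-\prbunion]
Given a family of sets and an integer $k$, select $k$ members of the family whose
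union is as small as possible.
\end{problem}

Take the indicator vectors of the sets and add the seed $x = 0$. Then the area of
a band equals the size of the corresponding union. Hence $k$-\prbunion{} over $m$
elements is the case of \prbsum{} with binary data, zero seed, and $k + 1$
selected time series~\cite{tatti}. All our hard instances have this form.

We will refer to two algorithms from~\cite{tatti}. \alginf{} selects the $k$ time
series with the smallest $\max_i |t(i) - x(i)|$. \algsum{} computes the chain of
\emph{regularized bands}, the minimizers of $s_1(U) - \alpha |U|$ over
$U \ni x$ for varying $\alpha$, and greedily extends the largest one, say $B$,
with $|B| \leq k$. If $|B| \leq k - \sqrt{n}$, then the added time series are
taken from the next band of the chain.

The \emph{exponential time hypothesis} (ETH) states that, for some $c > 0$, no
deterministic algorithm decides the satisfiability of a 3-CNF formula $\phi$ with
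$N$ variables in $\bigO(2^{cN})$ time. The \emph{randomized ETH} states the same
for algorithms that err with probability at most $1/3$. By the sparsification
lemma~\cite{ipz} we may assume, after decreasing $c$, that $\phi$ has $\bigO(N)$
clauses. By replacing each variable with a cycle of implications we may further
assume that every variable occurs at most three times. We make this assumption
throughout.

We will also use the Schwartz--Zippel lemma: a nonzero polynomial of degree $D$,
with coefficients in an extension of $\F_p$, vanishes on at most a $D/p$ fraction
of the points with coordinates in $\F_p$. Degree always means total degree.

\section{Discovering confidence bands for short time series}\label{sec:alg}

We first observe that \algsum{} does not benefit from a small $m$. Its analysis
is essentially tight already for $m = 1$.

\begin{example}
Let $a \geq 3$, $n = a^2$, and $k = a + 1$. Take the seed $0$, $a$ copies of
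$-1$, and $a^2 - a - 1$ copies of $a - 2$. Since $(a - 2)/(a^2 - a - 1) < 1/a$,
the regularized band following $\{x\}$ consists of the seed and the positive
values, and it has more than $k$ members. \algsum{} selects from this band and
obtains the area $\sqrt{n} - 2$, while the optimal area is $1$.
\end{example}

Algorithm~\ref{alg:scale} instead guesses a coarse shape for the envelope, and
runs \alginf{} relative to that shape.

\begin{algorithm}[ht]
\caption{$\algscale(T, k, x, j)$, approximately minimizes $s_q$}
\label{alg:scale}
\ForEach{$\xi \in \mathbb{Z}_{\geq 0}^m$ with $\sum_i \xi_i \leq j$}{
  $U_\xi \leftarrow$ $x$ and the $k - 1$ other time series with the smallest key
  $\max_i |t(i) - x(i)|^q / (1 + \xi_i)$\;
}
\Return the band $U_\xi$ with the smallest $s_q$\;
\end{algorithm}

\begin{proposition}\label{prop:upper}
\alginf{} is a $2m^{1/q}$-approximation for $s_q$. For
$2^{q + 1} \leq \rho \leq m$ and $j = \lceil 2^{q + 1} m / \rho \rceil$,
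\algscale{} is a $\rho^{1/q}$-approximation for $s_q$ and runs in
$2^{\bigO(m \log \rho / \rho)} \mathrm{poly}(nm)$ time.
\end{proposition}

\begin{proof}
Let $O$ be optimal, $a_i = \max_{t \in O} |t(i) - x(i)|^q$, and $A = \sum_i a_i$.
Since $x \in O$, we have $A \leq s_q(O)^q$. Every member of $O$ stays within
$A^{1/q}$ of $x$, hence so does every time series selected by \alginf. This proves
the first claim, and also the second guarantee if $A = 0$.

Otherwise consider $\xi_i = \lfloor j a_i / A \rfloor$. Every member of $O$, and
so every member of $U_\xi$, has key at most $A / j$. Therefore
\[
  s_q(U_\xi)^q \leq \sum_i 2^q (1 + \xi_i) A / j \leq 2^q (1 + m / j) A \leq \rho A .
\]
The number of vectors $\xi$ is $\binom{m + j}{j} \leq (e\rho)^j$. \qed
\end{proof}

\section{Encoding a formula as a family of sets}\label{sec:sets}

Here we turn a formula into a family of sets. A satisfying assignment will give
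many sets that overlap heavily. If there is no such assignment, every small
subfamily will have a large union.

Fix an integer $d > 50$. The constants in the $\bigO$-notation of this section,
and the meaning of ``large'', depend only on $d$.

\begin{proposition}\label{prop:sets}
Assume a formula $\phi$ with $N$ variables and a large integer $V$. Let $p$ be a
prime with $V^7 < p < 2V^7$, and write
\[
  k_0 = pV^d \quad\text{and}\quad \Lambda = (N / V + V^{6d + 6}) \log V .
\]
In deterministic $2^{\bigO(\Lambda)}$ time we can construct an indexed family
$(S_y)_{y \in Y}$ of sets, each of size $p^d$, with the following properties.
\begin{enumerate}
\item If $\phi$ is satisfiable, then some $k_0$ members have a union of size at
most $p^{d + 1}$.
\item If $\phi$ is unsatisfiable, then any $j \leq 2^{V/2}$ members have a union
of size at least $j p^{d - 6} / 4$.
\end{enumerate}
\end{proposition}

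The idea is as follows. We encode an assignment with polynomials in $d + 1$
variables. A set describes these polynomials near one hyperplane, which takes far
fewer than $N$ bits, and its elements are lists of derivatives at the points of
the hyperplane. If the sets come from a single assignment, then each element is
shared by $V^d$ of them. Conversely, we will show that sets sharing a typical
element must come from the same global polynomials. For an unsatisfiable formula
this allows only $2p^6$ sets per element, a bound that does not grow with $d$.

Write $\F = \F_p$ and let $\K$ be its algebraic closure. We use the parameters
\[
  \mu = V^2, \quad h = V^3, \quad b = h^{d + 1}, \quad D = 3(d + 1)h, \quad
  \eta = VD / p .
\]
Since $V$ is large,
\begin{equation}\label{eq:par}
  6D < p, \qquad \mu\eta \leq 1/4, \qquad (VD + 1)^d < 2^{V/2}, \qquad
  4p^7 \leq V^{50} .
\end{equation}

\subsection{From formulas to polynomial identities}

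Write $z = (z_0, \ldots, z_d)$ and let $\Theta$ be the diagonal matrix with
entries $1, \ldots, d + 1$. These are distinct and nonzero in $\F$. By a
\emph{tuple} we mean a list $P = (P_1, \ldots, P_\ell)$ of polynomials of degree
at most $D$. A \emph{test} consists of a polynomial $E$ over $\F$ and a map
$g(z) = \Theta(z + u)$, where $u \in \F^{d + 1}$. The \emph{residual} of $P$ in
this test is the polynomial $E(z, P(z), P(g(z)))$.

\begin{lemma}\label{lem:tests}
In time polynomial in $N$ and $V$ we can compute $\ell = \bigO(N/b + b)$ and at
most $\ell$ tests such that every residual of every tuple has degree at most $3D$,
and the following holds. If $\phi$ is satisfiable, then some tuple over $\F$ has
only zero residuals. If $\phi$ is unsatisfiable, then every tuple over $\K$ has a
nonzero residual.
\end{lemma}

\begin{proof}
Introduce an unknown $X_v$ for each variable $v$ and an unknown $W_o$ for each
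occurrence $o$ of a variable in a clause. Let $\sigma_o = 1$ if the occurrence is
positive, and $\sigma_o = 0$ otherwise. For each clause $C$ impose
\[
  \sum_{o \in C} W_o = 1, \qquad
  W_o (X_v - \sigma_o) = 0 \quad\text{for each occurrence $o$ of a variable $v$ in $C$}.
\]
A satisfying assignment gives a solution over $\F$. Conversely, a solution over
$\K$ has a nonzero $W_o$ in every clause, so we satisfy $\phi$ by making $v$ true
exactly when $X_v = 1$.

We distribute the unknowns over the grid $G = [h]^{d + 1} \subseteq \F^{d + 1}$,
whose $b$ points we call cells. Place at most $\lceil N/b \rceil$ variables in
each cell, and then place the clauses one at a time. The \emph{load} of $(a, a')$
is the number of occurrences of variables of $a$ in clauses of $a'$. Let
$M = \lceil 10 \lceil N/b \rceil / b \rceil$. The variables of $a$ have at most
$3 \lceil N/b \rceil$ occurrences, so $(a, a')$ has load at least $M$ for at most
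$0.3b$ cells $a'$. As a clause has at most three variables, we can place it so
that only loads below $M$ increase. In the end every load is at most $M + 2$, and
a cell has at most $b(M + 2)$ clauses.

Next we store the unknowns as values of polynomials. The $i$th variable of cell
$a$ is stored as $X_i(\Theta a)$. The $j$th occurrence counted in the load of
$(a' + u, a')$ is stored as $W_{u, j}(a')$. There are at most $2^{d + 1} b$
differences $u$, so we use $\bigO(N/b + bM) = \bigO(N/b + b)$ polynomials.

Group the product equations into batches by $(u, j)$. Group the sum equations by
the index of the clause within its cell, and set $u = 0$ for these batches. We get
$\bigO(N/b + b)$ batches. A batch has at most one equation for each clause cell
$a'$, and this equation has degree at most 2 in the values of the polynomials at
$a'$ and at $g(a') = \Theta(a' + u)$. Give the remaining cells the equation
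$0 = 0$, and interpolate each coefficient over $G$ with a polynomial of degree at
most $D/3$. The result is an expression $E'(z, P(z), P(g(z)))$ that vanishes on
$G$ if and only if all equations of the batch hold.

Finally, for each batch add new polynomials $C_0, \ldots, C_d$ to the tuple, and
define a test by
\[
  E = E' - \sum_{s = 0}^d C_s(z) \prod_{a \in [h]} (z_s - a) .
\]
The residuals have degree at most $D/3 + 2D$. If they are all zero, then every
$E'$ vanishes on $G$ and $\phi$ is satisfiable. Conversely, given a solution,
interpolate $X_i$ over $\Theta G$ and $W_{u, j}$ over $G$ with degree at most
$D/3$. Then $E'$ becomes a polynomial in $z$ of degree at most $D$ that vanishes
on $G$. Divide it successively by the $d + 1$ products above. The remainder
vanishes on $G$ and has degree less than $h$ in each variable, so it is zero. The
quotients have degree at most $D$ and serve as $C_0, \ldots, C_d$. \qed
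\end{proof}

\subsection{Constructing the sets}

For a \emph{direction} $v \in [V]^d$ and an offset $v_0 \in \F$, let $H$ be the
zero set in $\F^{d + 1}$ of
\[
  \lambda(z) = z_0 - v_0 - \sum_{s = 1}^d v_s z_s .
\]
From now on, a hyperplane means one of these $k_0$ sets. Using
$(\lambda, z_1, \ldots, z_d)$ as coordinates, we can write a tuple uniquely as
\[
  P = \sum_{i \geq 0} \lambda^i P^{[i]}(z_1, \ldots, z_d) .
\]
We call $P^{[i]}$ the $i$th \emph{layer} of $P$ along $H$.

A \emph{view} is a pair $(H, P)$, where $H$ is a hyperplane and $P$ is a tuple
over $\F$, such that $P^{[i]} = 0$ for $i \geq \mu$ and, for every test $(E, g)$,
the residual of $P$ vanishes at all points $z \in H$ with $g(z) \in H$. Let $Y$ be
the set of views.

Write $\partial_s$ for the formal derivative with respect to $z_s$, and define
\[
  Z_s = \prod_{a = 1}^V (\partial_s + a \partial_0), \qquad s = 1, \ldots, d .
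\]
The \emph{label} $L_z(P)$ is the list of the values
\begin{equation}\label{eq:label}
  \partial^\beta P(z) \ \text{ for } |\beta| < \mu, \qquad
  \partial_0^j Z^\alpha P(z) \ \text{ for } j + (V - 1)|\alpha| < \mu,
\end{equation}
where $\alpha$ and $\beta$ are multi-indices. The label is linear in $P$, and its
definition does not refer to any hyperplane. The set of a view $y = (H, P)$ is
\[
  S_y = \{ (z, L_z(P)) \mid z \in H \} .
\]

The \emph{jet} of a tuple at a point is the list of the values of its partial
derivatives of order less than $V$. A label contains the jet of $P$. The purpose
of the operators $Z_s$ is to reveal the jets of even the highest layers. Without
them, many views on one hyperplane could share their labels.

\begin{lemma}\label{lem:label}
Let $H$ be a hyperplane and $z \in H$. Then $L_z(P)$ depends only on the layers
$P^{[0]}, \ldots, P^{[\mu - 1]}$. Moreover, if $i < \mu$, the layers below $i$ are
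zero, and $L_z(P) = 0$, then the jet of $P^{[i]}$ at $(z_1, \ldots, z_d)$ is zero.
\end{lemma}

\begin{proof}
In the coordinates $(\lambda, z_1, \ldots, z_d)$, the partial derivatives are
$\partial_0$ and $\nabla_s = \partial_s + v_s \partial_0$. We have
\[
  Z_s = \nabla_s \prod_{a \neq v_s} \big(\nabla_s + (a - v_s) \partial_0\big)
  = c_s \nabla_s \partial_0^{V - 1} + \text{terms of lower order in } \partial_0,
\]
where $c_s \neq 0$ as $V < p$. Thus each operator in \eqref{eq:label} has order
less than $\mu$ in $\partial_0$, and maps a multiple of $\lambda^\mu$ to a
multiple of $\lambda$. This proves the first claim.

For the second claim, let $|\alpha| < V$. If $i < V(V - 1)$, then
$\partial_0^i \nabla^\alpha$ has order less than $\mu$, so
$0 = \partial_0^i \nabla^\alpha P(z) = i!\, \nabla^\alpha P^{[i]}(z_1, \ldots, z_d)$.
Otherwise $j = i - (V - 1)|\alpha| \geq 0$, and $\partial_0^j Z^\alpha$ occurs in
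\eqref{eq:label}. Its terms of order less than $i$ in $\partial_0$ contribute
nothing at $z$, because $\lambda^i$ divides $P$. Hence
\[
  0 = \partial_0^j Z^\alpha P(z)
    = i! \Big(\prod_s c_s^{\alpha_s}\Big) \nabla^\alpha P^{[i]}(z_1, \ldots, z_d) .
\]
In both cases the constant is nonzero, since $i < p$. \qed
\end{proof}

\subsection{Properties of views}

We need two facts. The first is that, for an unsatisfiable formula, a single tuple
can agree with views in only a few directions.

\begin{lemma}\label{lem:few}
Assume that $\phi$ is unsatisfiable, and let $P^*$ be a tuple over $\K$. The views
$(H, P)$ with $P = P^*$ at all points of $H$ have fewer than $2p^6$ distinct
directions.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tests}, $P^*$ has a nonzero residual $R$ in some test $(E, g)$.
It vanishes on at most a $3D/p < 1/2$ fraction of $\F^{d + 1}$. For each view in
the claim, $R$ vanishes on $C_H = \{ z \in H \mid g(z) \in H \}$.

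Let $\nu = (1, -v_1, \ldots, -v_d)$ be the normal of $H$. The set $C_H$ is defined
by two affine equations with normals $\nu$ and $\Theta\nu$. These are independent
as $v_1 \neq 0$, so $C_H$ has density $p^{-2}$.

Say that $\nu'$ conflicts with $\nu$ if $\nu, \Theta\nu, \nu', \Theta\nu'$ are
dependent. In that case $(\alpha I + \beta\Theta)\nu'$ lies in the span of $\nu$
and $\Theta\nu$ for some nonzero $(\alpha, \beta) \in \F^2$. Up to scaling there
are $p + 1$ such pairs, and the kernel of $\alpha I + \beta\Theta$ has dimension
at most 1. Hence at most $(p + 1)p^3 \leq 2p^4$ normals, including $\nu$ itself,
conflict with $\nu$.

Given $2p^6$ directions, we could thus greedily select $p^2$ hyperplanes with no
conflict between any two. Their sets $C_H$ have pairwise intersections of density
$p^{-4}$, so their union has density at least
$p^2 p^{-2} - \binom{p^2}{2} p^{-4} > 1/2$. This is a contradiction. \qed
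\end{proof}

The second fact is the main step. In a small family, tuples that share a typical
jet agree with a common global tuple. The interpolation argument follows Kalev and
Ta-Shma~\cite{kt}, who treat univariate polynomials on a common domain.

\begin{lemma}\label{lem:jets}
Let $\mathcal{F}$ be a nonempty family of at most $2^{V/2}$ pairs $(H, P)$, where
$H$ is a $d$-dimensional affine subspace of $\F^{d'}$ and $P$ is a tuple over $\F$
in $d'$ variables. There is a pair $(H, P) \in \mathcal{F}$ and an
\emph{exceptional} set of at most $\eta p^d$ points of $H$ such that the following
holds for every other $z \in H$. There is a tuple $P^*$ over $\K$ such that
$P' = P^*$ at all points of $H'$ whenever $(H', P') \in \mathcal{F}$, $z \in H'$,
and $P'$ has the same jet at $z$ as $P$.
\end{lemma}

\begin{proof}
Introduce an indeterminate $y_{i, \beta}$, of \emph{order} $|\beta|$, for each
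$i \in [\ell]$ and each multi-index with $|\beta| \leq V$. For a polynomial $Q$
over $\K$ in these indeterminates, let $Q[P]$ be the result of substituting
$\partial^\beta P_i$ for $y_{i, \beta}$. Let $\mathcal{I}$ be the ideal of those
$Q$ for which, for every $(H, P) \in \mathcal{F}$, the composition of $Q[P]$ with
an affine parametrization of $H$ is the zero polynomial.

We first look for differential equations that the whole family satisfies. Given
$\kappa \in [V]$, $(H, P) \in \mathcal{F}$, and $z \in H$, call a linear form $f$
in the indeterminates of order $\kappa$ \emph{solvable} if there are polynomials
$A$ and $B$ in the indeterminates of order less than $\kappa$ with
\[
  Af - B \in \mathcal{I} \quad\text{and}\quad A[P](z) \neq 0 .
\]
The solvable forms are a linear subspace: for a sum $f_1 + f_2$ we can use
$A = A_1 A_2$ and $B = A_2 B_1 + A_1 B_2$. For each $\kappa$ we obtain finitely
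many such subspaces. As $\K$ is infinite, we can fix a form $f_\kappa$ that avoids
all the proper ones. Thus, wherever $f_\kappa$ is solvable, every form of order
$\kappa$ is solvable.

The multilinear polynomials $Q$ in $V$ variables form a space of dimension $2^V$.
Since $Q(f_1, \ldots, f_V)[P]$ has degree at most $VD$, the requirement
$Q(f_1, \ldots, f_V) \in \mathcal{I}$ amounts to at most
$|\mathcal{F}| (VD + 1)^d < 2^V$ homogeneous linear equations. Take a nonzero
solution $Q$ of the smallest degree. It is not constant. If $\kappa$ is the index
of the last variable occurring in $Q$, then
\[
  Q(f_1, \ldots, f_V) = A(f_1, \ldots, f_{\kappa - 1}) f_\kappa - B(f_1, \ldots, f_{\kappa - 1}),
\]
where $A$ is nonzero, multilinear, and of smaller degree than $Q$. By minimality,
there is $(H, P) \in \mathcal{F}$ such that $A(f_1, \ldots, f_{\kappa - 1})[P]$
restricts to a nonzero polynomial on $H$. Its degree is at most $VD$, so it has at
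most $\eta p^d$ zeros in $H$. These are the exceptional points.

Fix any other $z \in H$. There $f_\kappa$ is solvable, so every indeterminate $y$
of order $\kappa$ has an equation $A_y y - B_y \in \mathcal{I}$ with
$A_y[P](z) \neq 0$.

We now integrate these equations along lines. Let $\zeta$ be the list of the values
$\partial^\beta P_i(z)$ with $|\beta| < \kappa$; it is a part of the jet. Let
$\mathcal{R}$ be the ring of rational functions in the indeterminates of order
less than $\kappa$ whose denominators are nonzero at $\zeta$. For each coordinate
$s$ define a $\K$-linear derivation $\delta_s$ of $\mathcal{R}$ as follows. With
$y = y_{i, \beta + e_s}$, where $e_s$ is the unit vector, set
\[
  \delta_s y_{i, \beta} =
  \begin{cases}
    y & \text{if } |\beta| + 1 < \kappa, \\
    B_y / A_y & \text{if } |\beta| + 1 = \kappa .
  \end{cases}
\]
Write $\delta_u = \sum_s u_s \delta_s$ for a vector $u$, and define
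\[
  P^*_i(z + u) = \sum_{j = 0}^D \frac{1}{j!} \big(\delta_u^j\, y_{i, 0}\big)(\zeta) .
\]
The $j$th term is homogeneous of degree $j$ in $u$, so $P^*$ is a tuple.

Let $(H', P')$ be as in the claim, and let $z + u \in H'$. Since $P'$ has the same
jet at $z$, the substitution
$y_{i, \beta} \mapsto (\partial^\beta P'_i)(z + \tau u)$ extends to a ring
homomorphism $\psi : \mathcal{R} \to \K[[\tau]]$, and the constant term of
$\psi(R)$ is $R(\zeta)$. The line $z + \tau u$ lies in $H'$, so each
$(A_y y - B_y)[P']$ is identically zero on it. The chain rule now gives
$\frac{d}{d\tau} \psi(R) = \psi(\delta_u R)$ when $R$ is an indeterminate, and
hence for all $R \in \mathcal{R}$. Consequently, the $j$th derivative of
$P'_i(z + \tau u)$ at $\tau = 0$ is $(\delta_u^j\, y_{i, 0})(\zeta)$. This
polynomial has degree at most $D < p$, so Taylor's formula gives
$P'_i(z + u) = P^*_i(z + u)$. \qed
\end{proof}

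\subsection{Bounding the unions}

\begin{proof}[of Proposition~\ref{prop:sets}]
A view is given by a hyperplane and at most
$\ell \mu (D + 1)^d = \bigO((N + b^2) / V)$ coefficients, and $b^2 = V^{6d + 6}$.
We can therefore list all views and their sets in $2^{\bigO(\Lambda)}$ time.

Assume that $\phi$ is satisfiable, and let $P$ be a tuple over $\F$ with zero
residuals. For each hyperplane $H$, delete the layers $i \geq \mu$ of $P$. This
does not change the values on $H$, so the result is a view. By
Lemma~\ref{lem:label} it does not change the labels on $H$ either. The sets of
these $k_0$ views are contained in $\{ (z, L_z(P)) \mid z \in \F^{d + 1} \}$,
which proves the first property.

Assume that $\phi$ is unsatisfiable, and let $F \subseteq Y$ with
$|F| = j \leq 2^{V/2}$. An \emph{incidence} is a view $(H, P) \in F$ together with
a point $z \in H$; it \emph{produces} the element $(z, L_z(P))$. There are $jp^d$
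incidences. We mark some of them in two passes, each starting from the whole of
$F$.

In the first pass we apply Lemma~\ref{lem:jets} to the remaining views, mark the
exceptional incidences of the view that it gives, remove that view, and repeat.
This marks at most $\eta j p^d$ incidences. Fix an element $(z, L)$, and consider
the views that produce it with an incidence not marked in this pass. When the
earliest of them was removed, the others were still present, and they all have the
same jet at $z$. Hence they all agree with a single $P^*$ on their hyperplanes.
Distinct hyperplanes through $z$ have distinct directions, so by
Lemma~\ref{lem:few} these views use fewer than $2p^6$ hyperplanes.

In the second pass we treat each hyperplane $H$ separately. Let $F_0$ be the
remaining views on $H$. For $i = 0, \ldots, \mu - 1$, apply Lemma~\ref{lem:jets}
with $d' = d$ to the pairs $(\F^d, R)$, where $R$ ranges over the distinct $i$th
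layers in $F_i$. Let $R_i$ be the layer that it gives, and let $F_{i + 1}$ be the
views in $F_i$ whose $i$th layer is $R_i$. At a point that is not exceptional, no
other such $R$ has the same jet as $R_i$. Indeed, the two would agree on $\F^d$,
and their degrees are less than $p$.

The family $F_\mu$ consists of a single view $y$. Mark its incidences at those
$z \in H$ for which $(z_1, \ldots, z_d)$ was exceptional in one of the $\mu$
steps. Any other view of $F_0$ lies in $F_i \setminus F_{i + 1}$ for some $i$, so
it first differs from $y$ in layer $i$. Lemma~\ref{lem:label}, applied to the
difference of the two tuples, shows that their labels differ at every point that
we did not mark. Remove $y$ and repeat. This pass marks at most $\mu\eta j p^d$
incidences. Afterwards, an element is produced by at most one unmarked incidence
per hyperplane.

By \eqref{eq:par}, at least $jp^d / 2$ incidences are unmarked after both passes.
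An element is produced by fewer than $2p^6$ of them. Thus the union has at least
$jp^{d - 6} / 4$ elements. \qed
\end{proof}

\section{Lower bounds for confidence bands}\label{sec:lower}

For $k_0$ selected sets, the ratio between the two bounds of
Proposition~\ref{prop:sets} is
\begin{equation}\label{eq:gap}
  \Gamma = \frac{k_0}{4p^7} \geq \frac{k_0}{V^{50}} \geq k_0^{1 - 50/d} .
\end{equation}
Note that $k_0 \leq 2^{V/2}$ for large $V$. We may assume below that
$|Y| \geq k_0$, as otherwise we know that $\phi$ is unsatisfiable.

\subsection{Guarantees in terms of $k$}

Selecting the $k$ time series closest to $x$ in the $\ell_1$ distance is a
$k$-approximation. Indeed, each of these distances is at most the optimal area,
and the area of the band is at most their sum. This is close to the best possible.

\begin{proposition}\label{prop:k}
Assume ETH. For any $0 < \epsilon < 1$ and any function $f$, no deterministic
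algorithm approximates \prbsum{} within $k^{1 - \epsilon}$ in
$f(k) \mathrm{poly}(nm)$ time.
\end{proposition}

\begin{proof}
Fix $d > 100 / \epsilon$ and a large constant $V$. Use the indicator vectors of
the sets $S_y$, the seed $0$, and $k = k_0 + 1$. By \eqref{eq:gap} we have
$\Gamma > k^{1 - \epsilon}$, so such an algorithm decides whether $\phi$ is
satisfiable. As $k$ is a constant, the total time is $2^{\bigO(N \log V / V)}$ for
large $N$, where the hidden constant does not depend on $V$. For a large enough
$V$ this contradicts ETH. \qed
\end{proof}

\subsection{Guarantees in terms of $m$}

We can now state our main result.

\begin{proposition}\label{prop:main}
Assume the randomized ETH. For every $0 < \epsilon < 1$ and $C > 0$ there is a
constant $\rho_0$ with the following property. Let $\rho = \rho(m)$ be a
nondecreasing positive integer function, computable in $\mathrm{poly}(m)$ time,
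with $\rho_0 \leq \rho \leq m^{1 - \epsilon}$ for all large $m$. Then no
randomized algorithm finds, with probability at least $2/3$, a
$\rho$-approximation for \prbsum{} in time
\[
  \bigO\big(2^{m / \rho^{1 + \epsilon}} (nm)^C\big) .
\]
This holds even if the time series are binary, the seed is their pointwise median,
and $k = \lfloor \gamma n \rfloor$ for any fixed rational $1/2 < \gamma < 1$.
\end{proposition}

In the proof we increase the gap with a product, and then shorten the time series
by hashing. The following lemma handles the first step.

\begin{lemma}\label{lem:product}
Assume that, for every $j \leq K$, any $j$ members of $(S_y)_{y \in Y}$ have a
union of size at least $aj$. Then any $j \leq K$ members of the family
$S_{y_1} \times \cdots \times S_{y_r}$, indexed by $Y^r$, have a union of size at
least $a^r j$.
\end{lemma}

\begin{proof}
We use induction on $r$. Let $F \subseteq Y^r$ with $|F| = j$, and let $j_y$ be the
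number of members of $F$ whose first entry is $y$. By the induction hypothesis,
the union has at least $a^{r - 1} \max_{y : e \in S_y} j_y$ elements whose first
entry is $e$. Summing over $e \in \bigcup_y S_y$ proves the claim, because
\[
  \sum_e \max_{y : e \in S_y} j_y
  = \sum_{i \geq 1} \Big| \bigcup_{y : j_y \geq i} S_y \Big|
  \geq a \sum_{i \geq 1} |\{ y \mid j_y \geq i \}| = aj .
\]
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:main}]
Assume that such an algorithm exists. By taking the best of three runs, we may
assume that it succeeds with probability at least $0.9$. Fix $d > 50$ with
$d / (d - 50) < 1 + \epsilon/2$. We take $\rho_0$ large in terms of $\epsilon$,
$C$, and the constant $c$ of the hypothesis, and consider a formula $\phi$ with
$N$ variables, where $N$ is large.

\emph{Parameters.} Let $m$ be the smallest positive integer with
$m \geq \rho(m)^{1 + \epsilon/2} N$, and write $\rho = \rho(m)$. Since
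$\rho(m)^{1 + \epsilon/2} \leq m^{1 - \epsilon/2}$ for large $m$, we have
$N \leq m \leq \lceil N^{2/\epsilon} \rceil$. Minimality of $m$ and monotonicity
of $\rho$ give
\begin{equation}\label{eq:m}
  \rho^{1 + \epsilon/2} N \leq m \leq 2 \rho^{1 + \epsilon/2} N .
\end{equation}
Apply Proposition~\ref{prop:sets} with $V = \lceil \log^2 \rho \rceil$. Let $r$ be
the smallest integer with $\Gamma^r > 40\rho$, and set $k_1 = k_0^r$. Since $k_0$
is polylogarithmic in $\rho$, \eqref{eq:gap} gives
\[
  k_1 \leq k_0 (40\rho)^{d / (d - 50)} \leq \rho^{1 + \epsilon/2} \leq 2^{V/2} .
\]
In particular, $m \geq k_1 N$ and $r \log V = \bigO(\log \rho)$.

\emph{Product.} Form all $r$-fold products of the sets $S_y$. Their number
$n_1 = |Y|^r$, their sizes, and the time needed to construct them are
$2^{\bigO(r\Lambda)}$. As $\log \rho = \bigO(\log N)$, we have
\begin{equation}\label{eq:size}
  r\Lambda = \bigO\big((N/V + V^{6d + 6}) \log \rho\big) = \bigO(N / \log \rho) .
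\end{equation}
Let $s = p^{(d + 1)r}$. If $\phi$ is satisfiable, then some $k_1$ products have a
union of size at most $s$. Otherwise, by Lemma~\ref{lem:product}, any $k_1$
products have a union of size at least $k_1 (p^{d - 6}/4)^r = \Gamma^r s$.

\emph{Hashing.} Let $\pi$ be the power of two with $1/2 < \pi \Gamma^r s \leq 1$.
For each $i \in [m]$ draw an independent sample $R_i$ of the elements, keeping
each element independently with probability $\pi$. For each product $S$ define a
time series by $t_S(i) = 1$ if $S$ meets $R_i$, and $t_S(i) = 0$ otherwise. With
the zero seed, the area of a band is the number of samples that meet the
corresponding union.

If $\phi$ is satisfiable, then the $k_1$ products above have an expected area of at
most $m \pi s \leq m / \Gamma^r$. By Markov's inequality, with probability at
least $0.9$ their area is at most $10m / \Gamma^r < m / (4\rho)$.

If $\phi$ is unsatisfiable, then the union of any fixed $k_1$ products meets each
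$R_i$ independently, with probability at least $1 - e^{-1/2} > 0.39$. By
Hoeffding's inequality, their area is below $m/4$ with probability at most
$\exp(-2 \cdot 0.14^2 m) \leq e^{-m/26}$. The probability that this happens for
some choice of $k_1$ products is at most
\[
  n_1^{k_1} e^{-m/26} \leq \exp\big(k_1 (\ln n_1 - N/26)\big) \leq 0.1,
\]
by \eqref{eq:size} and since $\rho_0$ is large.

\emph{Confidence level.} If necessary, add copies of the constant series $1$ until
we have $n_2 > (k_1 + 1) / (\gamma - 1/2)$ time series. Then add $j$ copies of the
constant series $0$, one of which is the seed. The quantity
$k_1 + j - \lfloor \gamma (n_2 + j) \rfloor$ is negative at $j = 0$, grows by $0$
or $1$ in each step, and is positive for $j \geq n_2 / (1 - \gamma)$. Choose $j$ so
that it is zero, and set $n = n_2 + j$ and
$k = k_1 + j = \lfloor \gamma n \rfloor$. Then $n = \bigO(n_1)$. Moreover,
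$j > \gamma n - 1 - k_1 > n/2$, so the seed is the median.

The zero series together with any $k_1$ of the series $t_S$ form a feasible band.
Conversely, a feasible band either contains $k_1$ of the series $t_S$, or contains
a constant series $1$ and has area $m$. Hence, with probability at least $0.9$, the
optimal area is less than $m / (4\rho)$ if $\phi$ is satisfiable, and at least
$m/4$ if it is not.

\emph{Decision.} Run the assumed algorithm, and accept if the returned area is less
than $m/4$. The answer is correct with probability at least $0.8$. By \eqref{eq:m}
and \eqref{eq:size}, the total time is
\[
  2^{2N / \rho^{\epsilon/2} + \bigO(N / \log \rho)},
\]
where the hidden constant depends only on $\epsilon$ and $C$. This is less than
$2^{cN}$ when $\rho_0$ is large, contradicting the hypothesis. \qed
\end{proof}

For binary data $s_q = s_1^{1/q}$, so a $\rho^{1/q}$-approximation for $s_q$ is a
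$\rho$-approximation for the area. Propositions~\ref{prop:upper}
and~\ref{prop:main} thus give matching exponents for every $q$.

\begin{corollary}
Assume the randomized ETH, and fix $q \geq 1$ and $0 < a < 1$. We can approximate
$s_q$ within $m^{a/q}$ in $2^{\bigO(m^{1 - a} \log m)} \mathrm{poly}(nm)$ time, but
not in $2^{\bigO(m^{1 - a - \epsilon})} \mathrm{poly}(nm)$ time for any
$\epsilon > 0$. In particular, no polynomial-time algorithm improves the exponent
in the guarantee $2m^{1/q}$ of \alginf.
\end{corollary}

\section{Related work}\label{sec:related}

The connection between \prbsum{} and $k$-\prbunion{} is due to Tatti~\cite{tatti},
whose \algsum{} adapts an algorithm of Chlamt\'a\v{c} et al.~\cite{cdkkr}.
Chlamt\'a\v{c}, Dinitz, and Makarychev~\cite{cdm} approximate $k$-\prbunion{}
within $\bigO(n^{1/4 + \epsilon})$, and show that the exponent is optimal under
the hypergraph Dense versus Random conjecture. They use the same conjecture to
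rule out polynomial-time guarantees in terms of the number of elements, so the
polynomial-time end of our trade-off was anticipated there.
Applebaum~\cite{applebaum} obtains polynomial hardness for the related densest
subhypergraph problem from a cryptographic assumption.
Proposition~\ref{prop:main} needs only a worst-case assumption, and gives the
running time over the whole range of ratios.

The earlier worst-case bounds come from the densest $k$-subgraph problem.
Manurangsi~\cite{manurangsi} proved under ETH a bound that translates to a ratio of
$m^{1 / (\log \log m)^{\bigO(1)}}$. Rashkovits~\cite{rashkovits} derives
\textbf{NP}-hardness for a small constant factor from recent work on sparsest cut.
For algorithms running in $f(k) \mathrm{poly}(nm)$ time, the known bounds for
$k$-\prbunion{} were $k^{o(1)}$ under Gap-ETH~\cite{gapeth,survey}, and
$o(\sqrt{k})$ under the strongish planted clique hypothesis~\cite{mrs}.
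Proposition~\ref{prop:k} gives $k^{1 - \epsilon}$ under ETH.

Trading exponential time for accuracy by searching a coarsened solution space, as
\algscale{} does, is a standard idea~\cite{ckw}. The model for our lower bound is
the result of Chalermsook, Laekhanukit, and Nanongkai~\cite{cln} that
$\rho$-approximating the independent set of an $m$-vertex graph requires
$2^{m^{1 - \epsilon} / \rho^{1 + \epsilon}}$ time. Our exponent is linear in $m$.
This is possible without a linear-size PCP because the number of time series may
be much larger than $m$.

The proof borrows several tools. Lists of derivatives are the symbols of
multiplicity codes, which Kopparty~\cite{kopparty} decodes by solving differential
equations. Kalev and Ta-Shma~\cite{kt} show that univariate multiplicity codes are
lossless expanders, and Zahl~\cite{zahl} counts tangencies of curves with a related
argument. Lemma~\ref{lem:jets} extends this method to multivariate tuples that are
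constrained only on different subspaces. The certificates for vanishing on a grid
in Lemma~\ref{lem:tests} are standard in PCPs~\cite{bs}. Balanced grouping of
variables appears in~\cite{embedding}, and encoding an assignment with many
parallel polynomials over a small domain in~\cite{glrsw}. Following a product with
random sampling goes back to Berman and Schnitger~\cite{berman}.

\section{Concluding remarks}\label{sec:concl}

We showed that, under the randomized ETH, the exponent in the time needed to
$\rho$-approximate a confidence band lies between $m / \rho^{1 + \epsilon}$ and
$\bigO(m \log \rho / \rho)$. In terms of the length, enumerating coarse envelopes
is therefore close to optimal. In polynomial time, neither the guarantee $2m$ nor
the guarantee $k$ can be improved by a polynomial factor.

Our instances may have superpolynomially many time series in $m$, so they do not
give a polynomial lower bound in terms of $n$. They also rely on the size
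constraint being exact: a band that may omit $k_1$ more time series has zero area.

Two questions remain. One is whether the factor $\rho^\epsilon$ in the exponent can
be reduced to a polylogarithmic one. The other is whether the hashing step, our
only use of randomness, can be made deterministic.

\end{document}
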